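# Online bin packing with delay and holding costs: a short proof for Release-On-Balance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahlroth, Schumacher and Orponen proved that their Release-On-Balance algorithm, with any Any-Fit packing rule, is 7-competitive for online bin packing with continuous non-decreasing delay costs and linear holding costs. We prove this theorem by summing a single inequality over the bins. The same few lines lower the ratio to 21/5 for the original release threshold and to 4 for a smaller one. Both values are exact for the Worst-Fit rule. The method also gives ratio $2+\sqrt2$ for a Next-Fit variant in the same model.

Keywords: competitive analysis, online algorithm, bin packing, delay cost, holding cost

## 1. Introduction

A depot that loads arriving goods into containers must decide when to send each container off. Waiting may fill the container further, but meanwhile the goods are late and the container is tied up. Ahlroth, Schumacher and Orponen [1] modelled this trade-off as online bin packing with three charges: an *opening cost* per bin, a *delay cost* per waiting item, and a *holding cost* for the time a bin stays open.

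Performance is measured by the strict *competitive ratio*, the supremum over all instances of the online cost divided by the optimal offline cost. The main theorem of [1], Theorem 3.7 there, concerns Release-On-Balance (ROB). This algorithm packs by an arbitrary Any-Fit rule and releases a bin once its delay and holding costs reach $1/\alpha$ times the opening cost. The theorem states that the ratio is at most 7 for $\alpha=5/2$.

The only earlier proof we know is the original one. It sorts the bins into three classes: bins at least half full, lighter bins with much delay cost, and lighter bins with much holding cost. It shows that light bins have disjoint lifetimes and then bounds each class by its own counting lemma. The last of these lemmas estimates how many online bins can share items with one optimal bin.

Several neighbouring problems have been studied. Without capacities one obtains a form of the *TCP acknowledgement problem* of Dooly, Goldman and Scott [2]. When packing may be postponed and there is no holding cost, Azar et al. [3] obtained ratio 3.951 and Epstein [4] obtained 3.1551. Lu, Ren and Liu [5] charge each bin for its longest wait, which corresponds to holding costs alone, and give a deterministic Next-Fit algorithm with ratio $1+\sqrt3$. Chiang, Hon, Iwama and Yang [6] replace both time-dependent costs by deadlines, and show that Next-Fit and every Any-Fit rule are then 3-competitive. The models of [3, 4, 5, 6] do not have delay and holding costs together.

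We cut the time axis at the moments when ROB opens a bin. For each resulting slot, either two consecutive bins have total load at least 1, or the optimum releases a bin, or the optimum pays the release threshold in delay and holding costs. Summing over the slots proves the theorem. The slots are disjoint by construction, so we need no classes of bins, no disjointness lemma and no overlap count.

The ingredients are known. Adding the loads of consecutive bins is the classical Next-Fit argument [7], and [6, Theorem 1] uses it in the presence of deadlines. That the optimum must either release or wait is the standard argument for TCP acknowledgement [2]. In [1] it is applied to the delay cost of ROB (Lemma 3.5), and to the combined cost of an algorithm with only one open bin (proof of Theorem 4.2). Our contribution is to join the two ingredients in one inequality that holds for ROB, however many bins it keeps open.

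Section 2 fixes the model and Section 3 contains the whole proof. The next two sections are supplements: Section 4 applies the method to a Next-Fit variant, and Section 5 shows that the bounds are tight. Section 6 collects the results in Table 1.

## 2. The model

We work in the model of [1]. Finitely many items, of size at most 1, arrive over time. Simultaneous arrivals are presented one by one. On arrival an item must be placed in an open bin or in a new bin, and every bin has capacity 1. Each bin must eventually be *released*, after which it accepts no items.

For a bin $i$, let $a_i$ be its opening time (the arrival time of its first item), $r_i$ its release time and $l_i$ its final load. The bin incurs three costs:

1. The opening cost $B>0$.
2. The holding cost $H_i=h(r_i-a_i)$, accrued at a fixed rate $h\ge0$.
3. The delay cost $D_i$, which is the sum of the delay costs of its items at time $r_i$. After waiting for time $t$, item $k$ has accrued $D_{(k)}(t)$, where $D_{(k)}$ is continuous and non-decreasing with $D_{(k)}(0)=0$.

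If $h=0$, we also require $\sup_t D_{(k)}(t)>B$ for every item, as in [1]. This serves only to ensure that the algorithms below release every bin.

We call delay and holding costs together *waiting costs*. A solution with $N$ bins has total cost

$$C=BN+W,\qquad\text{where}\quad W=\sum_{i=1}^N (D_i+H_i).$$

We write $C^*$, $N^*$ and $W^*$ for these quantities in an optimal offline solution OPT.

## 3. Release-On-Balance algorithm

A packing rule is *Any-Fit* if it never opens a bin for an item that fits in some open bin.

**Definition 3.1** ([1]). *Fix $\alpha\ge1$ and an Any-Fit rule. ROB packs the items by this rule and releases bin $i$ as soon as $D_i+H_i=B/\alpha$.*

### 3.1. Properties of slots

Number the bins of the online algorithm $1,\dots,N$ in order of opening, and put $a_{N+1}=\infty$ and $l_{N+1}=0$. *Slot* $i$ is the possibly empty interval $[a_i,a_{i+1})$. Let $n_i$ be the number of bins that OPT releases in slot $i$, and let $w_i$ be the waiting cost that OPT accrues during that slot. OPT packs all the items and the slots are disjoint, so

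$$\sum_i l_i\le N^*,\qquad \sum_i n_i\le N^*,\qquad \sum_i w_i\le W^*. \tag{1}$$

**Lemma 3.2.** *For any algorithm, if $r_i\le a_{i+1}$ and $n_i=0$, then $w_i\ge D_i+H_i$.*

*Proof.* The interval $[a_i,r_i)$ lies in slot $i$, so OPT releases nothing during it. No item of bin $i$ arrives before $a_i$, so in OPT all these items wait until at least $r_i$. They therefore accrue delay cost $D_i$ between $a_i$ and $r_i$. The first of them also keeps a bin of OPT open from $a_i$ to $r_i$, at holding cost $H_i$. □

### 3.2. Bounds on the competitive ratio

**Theorem 3.3.** *In the model of Section 2, for every Any-Fit rule and every $\alpha\ge1$, the cost of ROB satisfies*

$$C\le\Bigl(1+\frac1\alpha\Bigr)\bigl(3BN^*+\alpha W^*\bigr).$$

*In particular, ROB has competitive ratio at most $21/5<7$ for $\alpha=5/2$, and at most $4$ for $\alpha=3$.*

*Proof.* We claim that every bin $i$ satisfies

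$$1\le l_i+l_{i+1}+n_i+\frac{\alpha}{B}\,w_i. \tag{2}$$

All terms are non-negative, so we may assume that $l_i+l_{i+1}<1$ and $n_i=0$. If $i<N$, the item that opened bin $i+1$ would have fitted in bin $i$, so by the Any-Fit property bin $i$ had already been released. Thus $r_i\le a_{i+1}$, which also holds for $i=N$. Lemma 3.2 now gives $w_i\ge D_i+H_i=B/\alpha$, proving (2).

Summing (2) over $i$ and using (1) gives

$$N\le 3N^*+\frac{\alpha}{B}\,W^*.$$

Each bin of ROB costs exactly $(1+1/\alpha)B$, and the theorem follows. □

This proves Theorem 3.7 of [1] for the same algorithm and parameter, with no additive constant. Taking $\alpha=3$ and $\alpha=4$ also gives Theorems 3.8 and 3.9 of [1], with ratios 4 and 5, without their assumption that one of the two waiting costs vanishes.

## 4. Fast release-on-balance algorithm

The second algorithm of [1] is based on Next-Fit. It is analysed there with threshold $B$, for delay costs proportional to both size and time. With an adjustable threshold, Lemma 3.2 handles all the delay functions of Section 2.

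**Definition 4.1.** *Fix $\alpha\ge1$. FROB keeps at most one bin open. It releases this bin $i$ when $D_i+H_i=B/\alpha$, or when an arriving item does not fit in it. In the latter case the item opens the next bin.*

**Theorem 4.2.** *In the model of Section 2, for every $\alpha\ge1$, the cost of FROB satisfies*

$$C\le\Bigl(3+\frac1\alpha\Bigr)BN^*+(1+\alpha)W^*.$$

*In particular, FROB has competitive ratio at most $2+\sqrt2$ for $\alpha=1+\sqrt2$.*

*Proof.* Every bin has $r_i\le a_{i+1}$ and $D_i+H_i\le B/\alpha$. Hence $D_i+H_i\le w_i+n_iB/\alpha$, trivially if $n_i\ge1$ and by Lemma 3.2 if $n_i=0$. Summing gives $W\le W^*+BN^*/\alpha$.

By the release rule, every bin has $l_i+l_{i+1}>1$ or $D_i+H_i=B/\alpha$. Thus $B\le B(l_i+l_{i+1})+\alpha(D_i+H_i)$, and summing gives $BN\le 2BN^*+\alpha W$. Therefore

$$C\le 2BN^*+(1+\alpha)W\le\Bigl(3+\frac1\alpha\Bigr)BN^*+(1+\alpha)W^*. \qquad\square$$

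## 5. Lower bounds

*Worst-Fit* is the Any-Fit rule that chooses a least loaded open bin among those in which the item fits. The first instance below is the deadline instance of [6, Theorems 1 and 3], with steep delay functions in place of deadlines.

**Theorem 5.1.** *In the model of Section 2, fix any $B>0$, $h\ge0$ and $\alpha\ge1$. The competitive ratio of ROB with Worst-Fit is exactly $\max(3+3/\alpha,\,1+\alpha)$, and that of FROB is exactly $\max(3+1/\alpha,\,1+\alpha)$.*

*Proof.* The upper bounds follow from Theorems 3.3 and 4.2. Put $\theta=B/\alpha$. We give two instances, each depending on an integer $n\ge1$ and a time unit $\delta>0$. In both we let $\delta\to0$ first and then $n\to\infty$.

*First instance.* Let $\varepsilon=1/(6n)$. Call an item *patient* if its delay function is $t$, and *urgent* if it is $\theta t/\delta$. At time 0 there arrive $2n$ pairs, each a patient item of size $\frac12-\varepsilon$ followed by an urgent item of size $3\varepsilon$. One urgent item of size $2\varepsilon$ then arrives at each of the times $2\delta,4\delta,\dots,2n\delta$.

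Both algorithms give each pair its own bin, since a patient item does not fit with a complete pair. A bin is released within time $\delta$ of receiving an urgent item, so each of the last $n$ items also gets its own bin, at cost $B+\theta$. Hence ROB pays $3n(B+\theta)$ and FROB pays at least $3nB+n\theta$.

An offline solution can release all the items of size $3\varepsilon$ in one bin at time 0. It can release each later item on arrival, in a bin with two patient items. Its cost tends to $(n+1)B$ as $\delta\to0$. This gives the lower bounds $3+3/\alpha$ and $3+1/\alpha$.

*Second instance.* One item of size $1/n$, with delay function $t+\theta\min(t/\delta,1)$, arrives at each of the times $2\delta,4\delta,\dots,2n\delta$. Both algorithms release each item before the next one arrives, and so pay $n(B+\theta)$. The cost of a single bin released at time $2n\delta$ is at most $B+n\theta+2n\delta(n+h)$. This gives the lower bound $(B+\theta)/\theta=1+\alpha$. □

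## 6. Conclusions and further work

Inequality (2) proves the main theorem of [1]. By Theorem 5.1, it also gives the best ratio that holds for all Any-Fit rules. Table 1 compares the bounds.

| Algorithm | Bound in [1] | Bound here, with both waiting costs |
|---|---|---|
| ROB, $\alpha=5/2$ | 7 | 21/5 |
| ROB, $\alpha=3$ | 4, without holding costs | 4 |
| ROB, $\alpha=4$ | 5, without delay costs | 5 |
| FROB, $\alpha=1+\sqrt2$ | not considered | $2+\sqrt2$ |

Table 1: Upper bounds on the competitive ratio. The last column is exact for FROB and for ROB with Worst-Fit.

The separate ratio 3 of [1, Theorem 4.2], for FROB with $\alpha=1$ and delay costs proportional to size and time, relies on that extra structure and is not reproved here.

Particular Any-Fit rules may do better than Worst-Fit. With deadlines, First-Fit has ratio $16/7$ while Worst-Fit has ratio 3 [6], which suggests determining the exact ratio of ROB with First-Fit.

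## References

[1] L. Ahlroth, A. Schumacher, P. Orponen, Online bin packing with delay and holding costs, Operations Research Letters 41 (2013) 1–6.

[2] D. R. Dooly, S. A. Goldman, S. D. Scott, On-line analysis of the TCP acknowledgment delay problem, Journal of the ACM 48 (2001) 243–273.

[3] Y. Azar, Y. Emek, R. van Stee, D. Vainstein, The price of clustering in bin-packing with applications to bin-packing with delays, in: Proceedings of SPAA 2019, ACM, 2019, pp. 1–10.

[4] L. Epstein, On bin packing with clustering and bin packing with delays, arXiv:1908.06727 (2019).

[5] T. Lu, R. Ren, S. Liu, Online bin packing with per-bin maximum delay, arXiv:2609.29589 (2026).

[6] P.-L. Chiang, W.-K. Hon, K. Iwama, L.-T. Yang, Online bin packing with dispatch deadlines, arXiv:2611.08792 (2026).

[7] D. S. Johnson, Fast algorithms for bin packing, Journal of Computer and System Sciences 8 (1974) 272–314.
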